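\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\du}{\,\mathrm{d}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Convex relaxation of pairwise interaction problems:\\
a short proof via perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main result of Bandegi and Shirokoff on the convex
relaxation of periodic pairwise energies. The relaxation bounds the energy from
below, certifies global minimizers such as lattices, and identifies supports on
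which the energy is convex. The last statement was originally deduced from an
optimal dual decomposition of the potential, whose existence and regularity were
assumed. We prove it by perturbing the relaxed minimizer, with no dual problem and
no such assumption. The only tool is Fej\'er's theorem, and the proof covers every
continuous potential and every relaxed minimizer, in all dimensions. A separate
least squares argument constructs the dual decomposition itself.
\end{abstract}

\noindent{\bf Keywords:} Pairwise interactions, global minimizers, convex
relaxation, auto-correlation, positive definite measures.

\medskip
\noindent{\bf AMS Subject Classifications:} 49M30, 42A82, 90C46.

\section{Introduction}

This paper gives an elementary treatment of the convex relaxation that Bandegi and
Shirokoff \cite{BS} introduced for the pairwise energy
\begin{equation}\label{energy}
  \E(\rho):=\frac12\int_\Omega\int_\Omega W(\bx-\by)\du\rho(\bx)\du\rho(\by).
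\end{equation}
Here the probability measure $\rho$ describes a large collection of particles in a
periodic domain $\Omega$, and $W$ is their interaction potential. The energy is
usually not convex in $\rho$, but it is linear in the auto-correlation of $\rho$.
The relaxation minimizes this linear functional over all even probability measures
with non-negative cosine coefficients.

A relaxed minimizer $F_R$ yields three conclusions. Its value is a lower bound
for the energy. A candidate whose auto-correlation equals $F_R$ is a global
minimizer. Finally, if the auto-correlation of a candidate is merely supported in
$\supp F_R$, then the energy is convex on the probabilities carried by the support
of that candidate. No statement in \cite{BS} is labeled a theorem. We take these
conclusions together as its main result, and state them as Theorem~\ref{main}.

The first two conclusions are quick, and we obtain them in the same way as
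\cite{BS}. Our simplification concerns the third, \cite[Proposition~5.3]{BS},
which its authors call their main observation. Their argument sets up dual cones
and a dual problem, proves weak duality, and derives complementary support
relations for continuous and for finitely supported $F_R$. It rests on
\cite[Assumption~5.2]{BS}, which says that there is no duality gap and that the
dual problem has a continuous solution with summable cosine coefficients. That
assumption is justified there only for finite discretizations.

The idea here is to stay with the relaxed problem. Convexity amounts to
$\E(f)\ge0$ when $f$ is a difference of two admissible probabilities. If $F_R$
has finite support, adding a small multiple of the auto-correlation of $f$ to
$F_R$ respects all the constraints, and so cannot lower the value. In this case
nothing more is needed. For general $F_R$ we approximate the perturbation, and
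remove the resulting errors by averaging.

Lower bounds of this type go back to Delsarte \cite{De} for codes and to Yudin
\cite{Yu} for energies. Strong duality for related extremal problems is proved in
\cite{BFGRR,CLS,KLM}. Closest to the present setting is a theorem of Ga\'al and
R\'ev\'esz \cite{GR}, from which the assumption in \cite{BS} can be derived
(Remark~\ref{rmk:GR}). Our perturbation imitates, at the level of the relaxation,
the familiar second variation argument for minimizers of \eqref{energy}; see
\cite{CFP} and \cite[Section~2]{BS}. The averaging is the classical gliding hump
argument behind the weak Banach--Saks property of the sequence space $c_0$. No
result from these works is used in the proofs.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:relax} introduces the
relaxation and states the theorem, whose proof is completed in
Section~\ref{sec:convex}. Section~\ref{sec:dual}, which the theorem does not need,
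constructs the dual decomposition.

\section{Problem formulation and notation}\label{sec:prelim}

Let $\Omega=\mathbb{R}^d/\Z^d$ with $d\ge1$, and let $W:\Omega\to\mathbb{R}$ be
continuous and even. The problem of interest is
\[
  (P)\qquad \text{Minimize }\ \E(\rho)\ \text{ over probability measures $\rho$ on $\Omega$},
\]
and we write $\E_0$ for its minimum. Following \cite{BS}, a candidate $\rho^*$ has
an \emph{$(\alpha,\nu)$ guarantee}, where $0\le\alpha\le1$ and $\nu\ge\E_0$, if
$\E(\rho^*)-\nu\le\alpha(\E_0-\nu)$.

All measures are finite, real Borel measures on $\Omega$, and an integrable
function is identified with the measure having that density. We write $\delta$
for the Dirac mass at $\bo$, $\|\mu\|$ for the total variation of $\mu$, and
\[
  \langle\mu,u\rangle:=\int_\Omega u\du\mu,\qquad
  \hat\mu(\bk):=\langle\mu,\cos(2\pi\bk\cdot\bx)\rangle,\quad \bk\in\Z^d.
\]
The \emph{auto-correlation} $f\circ f$ of a measure $f$ is the image of
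$f\otimes f$ under $(\bx,\by)\mapsto\bx-\by$. It is even, is supported in
$\supp f-\supp f$, and satisfies
\begin{equation}\label{auto}
  \E(f)=\frac12\langle f\circ f,W\rangle,\qquad
  \widehat{f\circ f}(\bk)=\Big|\int_\Omega e^{2\pi i\bk\cdot\bx}\du f(\bx)\Big|^2\ge0.
\end{equation}

We use Fej\'er's theorem in the following form. The product Fej\'er kernels
$\Phi_m$ are even, non-negative trigonometric polynomials with
$0\le\hat\Phi_m\le1$, and $\Phi_m*u\to u$ uniformly for every continuous $u$.
Hence the \emph{Fej\'er means} $\Phi_m*\mu$ of a measure $\mu\ge0$ are
non-negative trigonometric polynomials with cosine coefficients
$\hat\Phi_m\hat\mu$, and $\langle\Phi_m*\mu,u\rangle\to\langle\mu,u\rangle$.

\section{The convex relaxation}\label{sec:relax}

In this section we define the relaxation, state the theorem, and prove its first
two parts. Let $\C$ be the set of even probability measures $F$ with
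$\hat F(\bk)\ge0$ for all $\bk$. The relaxed problem is
\[
  (R)\qquad \text{Minimize }\ \frac12\langle F,W\rangle\ \text{ over } F\in\C.
\]
Its minimum $\E_R$ is attained because $\C$ is weak$^*$ compact.

\begin{theorem}\label{main}
(Properties of the relaxation) Let $F_R$ be any solution of (R), and let $\rho^*$
be a probability measure with support $S_*$.
\begin{enumerate}
\item[(i)] (Lower bound) $\E_R\le\E_0$. In particular, $\rho^*$ has an
  $(\alpha,\nu)$ guarantee whenever $\E(\rho^*)-\nu\le\alpha(\E_R-\nu)$.
\item[(ii)] (Exact recovery) If $\rho^*\circ\rho^*=F_R$, then $\rho^*$ solves (P)
  and $\E_0=\E_R$. In particular, if $F_R$ is a lattice of Dirac masses, i.e., the
  uniform measure on a finite subgroup of $\Omega$, then $F_R$ solves (P).
\item[(iii)] (Convexity) If $\supp(\rho^*\circ\rho^*)\subseteq\supp F_R$, then
  $\E$ is convex on the set of probability measures supported in $S_*$.
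\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i) and (ii)]
By \eqref{auto}, every probability $\rho$ has $\rho\circ\rho\in\C$, and hence
$\E(\rho)\ge\E_R$. Equality holds if $\rho\circ\rho=F_R$. The uniform measure on a
finite subgroup is its own auto-correlation.
\end{proof}

For the rest of the paper set $V:=W-2\E_R$, so that $\langle F,V\rangle\ge0$ on
$\C$ and $\langle F_R,V\rangle=0$. For any measure $\mu$ and any $t\ge0$ we then have
\begin{equation}\label{key}
  \mu\ge0\ \text{ and }\ \hat\mu\ge-t\ \text{ on }\Z^d
  \quad\Longrightarrow\quad \langle\mu,V\rangle\ge-t\,V(\bo).
\end{equation}
Indeed, $V$ is even, and the even part of $\mu+t\delta$ is a non-negative multiple
of an element of $\C$.

\section{Sets where the energy is convex}\label{sec:convex}

The goal of this section is part (iii). It follows from a statement about
perturbations of $F_R$.

\begin{proposition}\label{perturb}
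(Perturbations inside the support) If a measure $G$ satisfies $\hat G\ge0$ and
$\supp G\subseteq\supp F_R$, then $\langle G,V\rangle\ge0$.
\end{proposition}

\begin{proof}
We first show that for every $\epsilon>0$ and every finite $\Lambda\subset\Z^d$
there is a trigonometric polynomial $p\ge0$ with
\begin{equation}\label{approx}
  \langle p,V\rangle<\langle G,V\rangle+\epsilon,\qquad
  \hat p\ge-\|G\|\ \text{ on }\Z^d,\qquad
  \hat p\ge-\epsilon\ \text{ on }\Lambda.
\end{equation}
Cover $\supp F_R$ by finitely many open balls $B_j$ of radius $r$ centered in
$\supp F_R$, so that $F_R(B_j)>0$. Partition $\supp F_R$ into Borel sets
$A_j\subseteq B_j$, and put
\[
  G_r:=\sum_j\frac{G(A_j)}{F_R(B_j)}\,F_R|_{B_j}.
\]
Then $\|G_r\|\le\|G\|$. Since mass has moved a distance at most $2r$, we also have
$\langle G_r,u\rangle\to\langle G,u\rangle$ as $r\to0$ for every continuous $u$.
For $c=c(r)>0$ large enough, the measure $\mu:=G_r+cF_R$ is non-negative, and
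\[
  \langle\mu,V\rangle=\langle G_r,V\rangle,\qquad \hat\mu\ge\hat G_r\ge-\|G\|.
\]
As $\hat G_r(\bk)\to\hat G(\bk)\ge0$ for each $\bk$, the measure $\mu$ satisfies
the three inequalities \eqref{approx} once $r$ is small. So does a Fej\'er mean
$p$ of $\mu$ of high enough order.

Now choose $p_1,p_2,\ldots$ in turn, where $p_n$ satisfies \eqref{approx} with
$\epsilon=2^{-n}$ and with the finite set
$\Lambda=\{\bk:\hat p_j(\bk)\ne0\text{ for some }j<n\}$. For a fixed $\bk$, the
first non-zero term of the sequence $\hat p_n(\bk)$ is at least $-\|G\|$, and each
later term is at least $-2^{-n}$. Thus all cosine coefficients of $p_1+\dots+p_N$
are at least $-(\|G\|+1)$, and \eqref{key} gives
\[
  -(\|G\|+1)\,V(\bo)\le\sum_{n=1}^N\langle p_n,V\rangle\le N\langle G,V\rangle+1.
\]
Divide by $N$ and let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
The non-negative measure $\rho^*\otimes\rho^*$ has support $S_*\times S_*$, so
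$S_*-S_*\subseteq\supp(\rho^*\circ\rho^*)\subseteq\supp F_R$. Let $\rho_1,\rho_2$
be probabilities supported in $S_*$, and let $f=\rho_1-\rho_2$. By \eqref{auto},
Proposition~\ref{perturb} applies to $G=f\circ f$. This measure has total mass
zero, so $2\E(f)=\langle G,W\rangle=\langle G,V\rangle\ge0$. As $\E$ is quadratic,
for $0\le\lambda\le1$ we get
\[
  \lambda\E(\rho_1)+(1-\lambda)\E(\rho_2)-\E\big(\lambda\rho_1+(1-\lambda)\rho_2\big)
  =\lambda(1-\lambda)\E(f)\ge0. \qedhere
\]
\end{proof}

\begin{remark}
(Finitely many Dirac masses) If $F_R$ has finite support, then $\mu=G+cF_R$ is
already non-negative for large $c$, and Proposition~\ref{perturb} is just
\eqref{key} with $t=0$.
\end{remark}

\section{The dual decomposition}\label{sec:dual}

The proof of Theorem~\ref{main} is now complete. The splitting of $\E$ into a
non-negative part and a convex part is of separate interest in \cite{BS}, and in
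this section we show that it too follows from \eqref{key}. The next statement
contains \cite[Assumption~5.2]{BS} and the complementary support relations drawn
from it.

\begin{proposition}\label{dual}
(The optimal decomposition exists) There are a continuous even function
$W_R^+\ge0$ and summable coefficients $a_\bk=a_{-\bk}\ge0$, with $a_\bo=0$, such that
\begin{equation}\label{decomp}
  W=W_R^++K_R+2\E_R,\qquad K_R(\bx)=\sum_{\bk\in\Z^d}a_\bk\cos(2\pi\bk\cdot\bx).
\end{equation}
No decomposition of this form has a larger constant term. Moreover, for every
solution $F_R$ of (R), $W_R^+$ vanishes on $\supp F_R$ and $a_\bk\hat F_R(\bk)=0$
for all $\bk$.
\end{proposition}

\begin{proof}
Since $\delta\in\C$, we have $V(\bo)\ge0$. Let $Q$ be the set of cosine series
with $a_\bk=a_{-\bk}\ge0$ and $\sum_\bk a_\bk\le V(\bo)$. Its elements are
continuous. In $L^2(\Omega)$ it is convex, bounded and, by Fatou's lemma, closed;
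hence it is weakly compact. The continuous convex functional
$K\mapsto\int_\Omega\max\{K-V,0\}^2\du\bx$ therefore has a minimizer $K_R$ in $Q$.
Put
\[
  g:=\max\{K_R-V,0\},\qquad t:=\sup_\bk\,\max\{-\hat g(\bk),0\}.
\]
The first variation gives $\langle g,K_R\rangle\le\langle g,K\rangle$ for all
$K\in Q$. Taking $K=0$ and $K=V(\bo)\cos(2\pi\bk\cdot\bx)$, and then applying
\eqref{key} to $g$, we find
\[
  \langle g,K_R\rangle\le-t\,V(\bo)\le\langle g,V\rangle.
\]
Thus $\int_\Omega g^2\du\bx=\langle g,K_R-V\rangle\le0$. By continuity,
$W_R^+:=V-K_R\ge0$ everywhere.

For any solution $F_R$ of (R),
\[
  0=\langle F_R,V\rangle=\langle F_R,W_R^+\rangle+\sum_\bk a_\bk\hat F_R(\bk).
\]
Each term on the right is non-negative, and hence zero. This gives the support
relations, and also $a_\bo=0$ because $\hat F_R(\bo)=1$. Pairing $F_R$ in the same
way with a decomposition whose constant term is $2\E_D$ gives $\E_D\le\E_R$.
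\end{proof}

By \eqref{auto} and \eqref{decomp}, every probability $\rho$ satisfies
\[
  \E(\rho)=\frac12\langle\rho\circ\rho,W_R^+\rangle
  +\Big(\E_R+\frac12\sum_\bk a_\bk
  \Big|\int_\Omega e^{2\pi i\bk\cdot\bx}\du\rho(\bx)\Big|^2\Big).
\]
The first term is non-negative and the second is convex, which is the splitting of
\cite[Section~5]{BS}.

\begin{remark}\label{rmk:GR}
(Relation to known duality) Ga\'al and R\'ev\'esz \cite[Theorem~1]{GR} show that
a real measure which is non-negative on all continuous, non-negative, positive
definite functions is the sum of a non-negative measure, a measure $\tau$ of
positive type, and an odd measure. Their proof holds on locally compact abelian
groups, and uses an intersection formula for dual cones in Banach spaces. Applying
it to $V$ and taking even parts gives $\tau\le V$. Fej\'er means at the origin
then give $\sum_\bk\hat\tau(\bk)\le V(\bo)$, and \eqref{decomp} follows. The
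existence statement in Proposition~\ref{dual} is thus a consequence of their work,
for which we have given a direct proof.
\end{remark}

\section{Discussion and conclusions}

If the optimal dual decomposition is granted, the deduction of convexity in
\cite{BS} is short. A complete proof along that route, however, also needs an
infinite dimensional duality theorem and a regularity argument for the dual
solution. Section~\ref{sec:convex} replaces all three steps by one perturbation of
$F_R$. It treats continuous, atomic and singular relaxed minimizers alike, and it
requires neither that $\rho^*$ minimize the energy nor that the relaxation be
exact.

The argument depends on the Dirac mass at the origin, which raises all cosine
coefficients at once at the finite cost $V(\bo)$. Potentials that are infinite at
the origin lie outside the setting of \cite{BS}, and are not covered here.

\end{document}
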